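\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{Exact Rank Reduction of the Two-Dimensional Neural Field Equation: the Role of the Propagation Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for the neural field equation replace the solution by a small number of modes. We ask when such a reduction can be exact for the long-time dynamics on a square. For smooth, locally excitatory kernels and increasing bounded firing rates, we prove that a propagation speed which is finite, but large compared with the gain, produces an inertial manifold for every bounded continuous input. For a Gaussian kernel and speed $v$, its dimension is asymptotic to $\frac12(\log v/\log\log v)^2$. Both restrictions on the speed are needed. For the Gaussian kernel and the firing rate $\tanh(\sigma V)$, with $\sigma$ large and outside a discrete set, the reduction exists for $C\sigma\le v<\infty$. For $1\le v\le\sigma/\log^3\sigma$ and a generic small, smooth, stationary input, the attractor is not a Lipschitz graph over any finite number of modes. The same failure occurs without delay, for a suitable time-dependent input.
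\end{abstract}

\section{Introduction}

Neural fields, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, treat a piece of cortex as a continuum of interacting neurons. Their state space is infinite-dimensional, but their use in Neuroscience and Robotics rests on the belief that few degrees of freedom matter. Efficient simulation in two dimensions relies on the same belief. Lima and Buckwar \cite{LB}, adapting a technique of \cite{Xie}, represent the field by its values at $m\times m$ Chebyshev nodes, and find that $m=12$ is sufficient in their tests. It is natural to ask whether such a rank reduction is only an approximation, or whether finitely many numbers really carry the whole long-time dynamics.

We study this question on $\Omega=[-1,1]^2$ for the two equations treated in \cite{LB}. The first is
\begin{equation}\label{1}
\partial_tV(x,t)=I(x,t)-V(x,t)+\int_\Omega K(|x-y|)\,S(V(y,t))\,dy .
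\end{equation}
The second takes into account a finite propagation speed $v>0$:
\begin{equation}\label{2}
\partial_tV(x,t)=I(x,t)-V(x,t)+\int_\Omega K(|x-y|)\,S(V(y,t-\tau))\,dy ,\qquad \tau=\frac{|x-y|}{v}.
\end{equation}
The largest delay is $\tm=2\sqrt2/v$, and \eqref{1} is the case $v=\infty$. The membrane time constant $c$ has been scaled to $1$; for general $c$, read $cv$ in place of $v$. Throughout, the input $I$ is bounded and continuous on $\Omega\times\Rb$, the firing rate $S\in C^1(\Rb)$ is bounded, and
\begin{equation}\label{H}
0<S'\le\sigma,\qquad K\in C^\infty([0,\infty)),\quad K(0)>0,\quad K'(0)=0 .
\end{equation}
The kernel may change sign. Our model case is the one in Examples 1 and 2 of \cite{LB}:
\begin{equation}\label{model}
K(r)=e^{-\lambda r^2},\qquad S(V)=\tanh(\sigma V).
\end{equation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $\Pi_m$ for the orthogonal projection onto polynomials of degree less than $m$ in each variable. A continuous solution defined for all $t\in\Rb$ is called \emph{complete}. The bounded complete solutions describe the long-time dynamics; for a stationary input they form the global attractor. We say that the equation has \emph{finite rank} if there are a bounded finite-rank operator $L$ on $L^2(\Omega)$ and constants $C,T_0\ge0$ such that
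\begin{equation}\label{FR}
\|w(t)\|\le C\max_{t-T_0\le s\le t}\|Lw(s)\|,\qquad t\in\Rb,
\end{equation}
for every difference $w$ of two bounded complete solutions. This requirement is deliberately weak. It holds whenever the attractor lies on a Lipschitz graph over a finite-dimensional subspace of the phase space $C([-\tm,0],L^2(\Omega))$, since every bounded functional on that space is the norm limit of its compositions with $\Pi_m$. In particular it holds if there is an \emph{inertial manifold} \cite{FST,Zelik}, that is, an invariant graph of this kind whose orbits track all solutions exponentially fast.

Well-posedness and stability for \eqref{2} were studied in \cite{Faye}, and local centre manifolds in \cite{Gils}. Numerical methods were developed further in \cite{Polner,Avitabile}. An exact global reduction of \eqref{1} is known when the connectivity operator itself has finite-dimensional range \cite{Veltz}, which is not the case in \eqref{model}. The classical construction of inertial manifolds needs a large gap in the spectrum of the linear part, and here the linear part is minus the identity. Rakotomalala and Zimmer \cite{RZ} recently obtained inertial manifolds for neural fields on the two-dimensional torus by adding a dissipative term of order at least four, which supplies such a gap. The theory of small delays \cite{Chicone} yields a manifold of the dimension of the undelayed system, which is infinite in our case. We know of no earlier existence or non-existence theorem for inertial manifolds of \eqref{1} or \eqref{2} with data such as \eqref{model} at large gain.

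In this paper we show that the answer depends on the propagation speed, and that the dependence is not monotone.
\begin{enumerate}
\item Under \eqref{H}, if $v<\infty$ and
\begin{equation}\label{beta}
\sigma\beta<1,\qquad\text{where}\quad \beta=\max_{x\in\Omega}\int_\Omega|K(|x-y|)|\,e^{\tau}\tau\,dy,
\end{equation}
then \eqref{2} has an inertial manifold and finite rank for every input (Theorem \ref{fast}). Since $\beta=O(1/v)$, this covers every gain at all sufficiently large finite speeds. The dimension depends only on $K$ and $v$ (Theorem \ref{count}).
\item In the model case with $\sigma$ large, there is a time-dependent input for which \eqref{1} does not have finite rank (Theorem \ref{nodelay}).
\item In the model case with $\sigma$ large and outside a discrete set, and with $1\le v\le\sigma/\log^3\sigma$, equation \eqref{2} does not have finite rank for a generic small stationary $C^\infty$ input (Theorem \ref{slow} and Example 2).
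\end{enumerate}
The reason for the first result is that differences of solutions, once multiplied by $e^t$, interact through the kernel $K(r)e^{r/v}$. For every finite $v$ this kernel has a conical dip at $r=0$, and so its integral operator has only finitely many positive eigenvalues. Its quadratic form then takes the place of the spectral gap.

Several of our tools have a history. Indefinite quadratic forms and solutions of limited backward growth are the basis of Smith's method \cite{Smith}, developed further in \cite{Anikushin}; weighted $L^2$ norms were used for inertial manifolds in \cite{Mik}. Existence in one parameter range and generic non-existence in another were found for damped wave equations by Mora and Sol\`a-Morales \cite{Mora}. Passing a solution from mode to mode underlies the abstract counterexamples of \cite{EKZ}, and steering through eigenvalue crossings is an idea from quantum control \cite{BCMS}.

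Section 2 contains the proofs, first for \eqref{1} and then for \eqref{2}; each theorem is stated after the argument that proves it. Section 3 applies the theorems to some examples, and Section 4 gives the conclusions.

\section{Rank Reduction}

For $s\in\mathbb C$ let $K_s$ be the integral operator on $\Omega$ with kernel $K(|x-y|)e^{-s\tau}$. Thus $K_0$ is the operator in \eqref{1}. The letters $c,C$ denote positive constants which may change from line to line.

Both negative results use the unstable manifold theorem \cite[\S5]{HPS} in the following way. Let $S$ be smooth, let $I$ be stationary for $t\le0$, and let $V^0$ be an equilibrium for that stationary input. For $t_1>\tm$, the corresponding time-$t_1$ map on $C(\Omega\times[-\tm,0])$ is smooth. By variation of constants, its derivative at $V^0$ is a compact perturbation of an operator with spectral radius $e^{-t_1}$, so the spectral subspace for $|z|>1$ has finite dimension. The theorem provides a local $C^1$ manifold tangent to this subspace, on which the backward map is a $C^1$ contraction. It contains, for large negative $t$, every solution $V^*$ that tends exponentially to $V^0$ as $t\to-\infty$.

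Each tangent vector to this manifold at $V^*$ generates a complete solution $w$ of the equation linearised about $V^*$, bounded for $t\le0$. We call $w$ a \emph{tangent solution}. It is a locally uniform limit of difference quotients of bounded complete solutions. Therefore, \emph{if the equation has finite rank, every tangent solution satisfies \eqref{FR}}.

\subsection{Neural Field Equation without delay}

In this subsection the data are \eqref{model}. The notation $\asymp$ means that a ratio lies between positive constants depending only on $\lambda$.

\subsubsection{Eigenvalues on an Interval}

Let $a$ be positive, even and continuous on $[-1,1]$. Let $\mu_0(a)\ge\mu_1(a)\ge\dots$ be the eigenvalues of $\phi\mapsto\int_{-1}^1e^{-\lambda(x-y)^2}a(y)\phi(y)\,dy$. Put $\gamma_n=(2\lambda)^n/n!$, and let $h_n(a)$ be the minimum of $\int q^2a\,dx$ over monic polynomials $q$ of degree $n$. Asymptotics of such eigenvalues are classical \cite{Widom}, but we need an estimate that is uniform in the weight:
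\begin{equation}\label{oneD}
\mu_n(a)\asymp\gamma_nh_n(a).
\end{equation}

Put $\rho=ae^{-2\lambda x^2}$. The operator is similar to the one with kernel $e^{2\lambda xy}$ on $L^2(\rho\,dx)$. The latter equals $\Gamma\Gamma^*$, where $\Gamma$ maps the $l$-th unit vector of $\ell^2$ to $\gamma_l^{1/2}x^l$. Let $q_l$ be the monic orthogonal polynomials for $\rho$, with squared norms $h_l=h_l(\rho)\asymp h_l(a)$. Since $|x|\le1$, the sequence $h_l$ is non-increasing. Hence $xq_l=q_{l+1}+b_lq_{l-1}$ with $0<b_l=h_l/h_{l-1}\le1$, and induction gives
\[
x^l=\sum_rc_{l,r}\,q_{l-2r},\qquad q_l=\sum_rd_{l,r}\,x^{l-2r},\qquad |c_{l,r}|\le\binom lr,\quad |d_{l,r}|\le\binom{l-r}r .
\]
By the min-max principle, $\mu_n(a)$ is at most the trace of $\Gamma\Gamma^*$ on the span of $q_n,q_{n+1},\dots$. Likewise $1/\mu_n(a)$ is at most the squared Hilbert--Schmidt norm of $\Gamma^{-1}$ on the span of $q_0,\dots,q_n$. Thus
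\[
\mu_n(a)\le\sum_{l\ge n}h_l\sum_r\gamma_{l+2r}\,c_{l+2r,r}^2,\qquad
\frac1{\mu_n(a)}\le\sum_{l\le n}\frac1{h_l}\sum_r\frac{d_{l,r}^2}{\gamma_{l-2r}} .
\]
Now \eqref{oneD} follows from the monotonicity of $h_l$ and the elementary inequalities
\[
\gamma_{l+2r}\binom{l+2r}r^2\le\gamma_l\frac{(4\lambda)^{2r}}{r!^2},\qquad
\frac1{\gamma_{l-2r}}\binom{l-r}r^2\le\frac1{\gamma_l}\frac{(2\lambda)^{2r}}{r!^2},\qquad
\gamma_{l+j}\le\gamma_l\gamma_j .
\]

We apply this to $a_n(x)=g(T_{n+1}(x))$, where $T_{n+1}$ is the Chebyshev polynomial and $g$ is positive, even and continuous. Substitute $x=\cos\theta$ and use $\sin^2\theta\le\sin\theta\le1$. This gives
\begin{equation}\label{cheb}
h_{n+1}(a_n)\le4^{-n}\!\int_0^\pi\! g(\cos\theta)\cos^2\theta\,d\theta,\qquad
h_n(a_n)\ge4^{-n}\!\int_0^\pi\! g(\cos\theta)\sin^2\theta\,d\theta .
\end{equation}
For the first inequality take $q=2^{-n}T_{n+1}$. For the second, note that $q(\cos\theta)\sin\theta$ equals $2^{-n}\sin(n+1)\theta$ plus lower sines. These sines are mutually orthogonal for the weight $g(\cos(n+1)\theta)$, which contains only frequencies divisible by $2n+2$.

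Taking $g=1$ and writing $\mu_n=\mu_n(1)$, we obtain
\begin{equation}\label{mun}
\mu_n\asymp\frac{(\lambda/2)^n}{n!},\qquad \frac{\mu_n}{\mu_{n+1}}\le C_1(n+1).
\end{equation}
Next we fix a function $g$ so concentrated near $0$ that \eqref{oneD} and \eqref{cheb} give
\begin{equation}\label{big}
\frac{\mu_n(a_n)}{\mu_{n+1}(a_n)}>3C_1(n+1)\qquad\text{for all }n .
\end{equation}
After multiplying $g$ by a constant, we have $\delta<g<1$ for some $\delta\in(0,\frac12)$.

\subsubsection{Eigenvalues on the Square}

Let $\cW=\{a\in C(\Omega):\delta<a<1\}$. For $a\in\cW$, let $\Lambda_1(a)\ge\Lambda_2(a)\ge\dots>0$ be the eigenvalues of $K_0a$. We claim that there is $n_0$ such that
\begin{equation}\label{cross}
\text{for every $n\ge n_0$ there is $a\in\cW$ with }\Lambda_n(a)=\Lambda_{n+1}(a).
\end{equation}
The second space dimension is essential here, since by \eqref{mun} the analogous statement on an interval is false.

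Suppose that \eqref{cross} fails for some $n$. For $a=a(x_1)$, the eigenvalues are the products $\mu_i(a)\mu_j$. The set $D$ of pairs $(i,j)$ giving the $n$ largest products is then locally constant in $a$. By convexity it is the same for the constant $\frac12$ and for every $a_i(x_1)$. From \eqref{mun} and \eqref{big} we conclude that
\[
(i+1,j)\in D\ \text{ and }\ j+1\le3(i+1)\quad\Longrightarrow\quad(i,j+1)\in D .
\]
Let $l$ be the largest integer with $(l,l)\in D$; it tends to infinity with $n$. Applying the implication $r=\lfloor l/2\rfloor$ times, we get $(l-r,l+r)\in D$. However,
\[
\frac{\mu_{l-r}\,\mu_{l+r}}{\mu_{l+1}^2}\le C(l+1)^2\Big(\frac l{l+r}\Big)^r<1
\]
for large $l$. Then $(l+1,l+1)\in D$, a contradiction. This proves \eqref{cross}.

\subsubsection{Construction of the Input}

Put $G=\frac\sigma2K_0$ and consider the control system
\begin{equation}\label{control}
z'(t)=G\big(a(t)z(t)\big),\qquad z(t)\in L^2(\Omega).
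\end{equation}
A control is \emph{admissible} if it is a $C^1$ map $a:[0,\infty)\to\cW$ with $\|a'\|_\infty\le1$ which is constant near $0$ and for large $t$. An \emph{eigenpair} $e=(a,\Rb\psi)$ consists of $a\in\cW$ and a line spanned by an eigenfunction of $Ga$. We write $(a_1,\Rb\psi_1)\to(a_2,\Rb\psi_2)$ if, for every $z(0)$ close enough to $\psi_1$, some admissible control leading from $a_1$ to $a_2$ makes the line $\Rb z(t)$ converge to $\Rb\psi_2$. This relation is transitive.

We first show that each eigenpair $(a,\Rb\psi)$ has a neighbourhood in which any two eigenpairs are related. Let $\mu$ be its eigenvalue, and choose $\mu'\in(0,\mu)$ outside the spectrum of $Ga$. For $b$ near $a$, let $E_b$ be the spectral projection of $Gb$ for the eigenvalues above $\mu'$. It has finite rank and is continuous in $b$. Let $Z$ be the value at $t=1$ of the solution of \eqref{control} with control
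\[
a_1+\chi(t)(a_2-a_1)+d(t),\qquad d\in C^1_c((0,1),C(\Omega)),
\]
where $\chi$ is a smooth step from $0$ to $1$ inside $(0,1)$. Consider the equation
\begin{equation}\label{ift}
E_a\big(E_{a_2}Z-e^\mu\psi_2\big)=0 .
\end{equation}
It holds for $d=0$, $a_1=a_2=a$ and $z(0)=\psi_2=\psi$. At that point its derivative with respect to $d$ is
\[
d\mapsto\int_0^1e^{\mu s}e^{(1-s)Ga}E_aG\big(d(s)\psi\big)\,ds .
\]
Concentrating $d$ near $s=1$, we see that the range, being finite-dimensional, contains $E_aG(\phi\psi)$ for every $\phi\in C(\Omega)$. Since $\psi$ is analytic and non-zero, the products $\phi\psi$ are dense in $L^2(\Omega)$. Hence the derivative maps onto $\ran E_a$.

By the implicit function theorem, \eqref{ift} has a small solution $d$ for all nearby $z(0),a_1,a_2,\psi_2$. Let $\psi_2$ be an eigenfunction of $Ga_2$; its eigenvalue is close to $\mu$. As $E_a$ is injective on $\ran E_{a_2}$, we get $E_{a_2}Z=e^\mu\psi_2$. For $t\ge1$ the rest of the solution is $O(e^{\mu't})$, so $\Rb z(t)\to\Rb\psi_2$, as required.

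It follows that any two elements of a connected set of eigenpairs are related. The eigenpairs belonging to the $n$-th eigenvalue form a connected set. Indeed, over any segment in $\cW$ they form a compact set which projects onto the segment with connected fibres, namely projective spaces. By \eqref{cross}, the union of these sets over $n\ge n_0$ is connected too.

Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions of $K_0$, in the order of the eigenvalues. Put $a(t)=\frac12$ for $t\le0$ and $z(0)=\psi_{n_0}$. Concatenating admissible controls, we obtain a control on $\Rb$ and times $t_n\to\infty$ such that $\Rb z(t)$ is within $1/n$ of $\Rb\psi_n$ throughout $[t_n-n,t_n]$. Define $V^*>0$ and $I$ by
\[
S'(V^*)=\tfrac\sigma2\,a,\qquad I=\partial_tV^*+V^*-K_0S(V^*).
\]
Both are bounded and continuous, and both are stationary for $t\le0$. The function $w=e^{-t}z$ solves the equation linearised about $V^*$. If $\sigma\Lambda_{n_0}(\frac12)>2$, it is a growing eigenmode for $t\le0$, and hence a tangent solution. For any finite-rank $L$ we have $L\psi_n\to0$, while $\|w(s)\|\le C\|w(t_n)\|$ on $[t_n-T_0,t_n]$. So \eqref{FR} fails at $t=t_n$ for large $n$, and we have proved the following.

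\begin{theorem}\label{nodelay}
For the data \eqref{model} and all $\sigma\ge\sigma_0(\lambda)$, there is a bounded continuous input $I(x,t)$ for which equation \eqref{1} does not have finite rank.
\end{theorem}

\subsection{Delay Equation}

From now on $v<\infty$ and \eqref{H} holds. Put $A=K_{-1}$ and
\begin{align*}
\cK h(x,t)&=\int_\Omega K\,h(y,t-\tau)\,dy,&
\cG h(x,t)&=\int_\Omega Ke^{\tau-t}\int_{-\infty}^{t-\tau}e^sh(y,s)\,ds\,dy,\\
\cA h(x,t)&=\int_\Omega Ke^\tau h(y,t-\tau)\,dy,&
Bh(x,t)&=\int_\Omega Ke^\tau\int_0^\tau h(y,t-s)\,ds\,dy,
\end{align*}
where $K$ stands for $K(|x-y|)$. These operators satisfy
\begin{equation}\label{ident}
(\partial_t+1)\cG=\cK,\qquad e^t\cK h=\cA(e^th),\qquad \cA F=AF-B\partial_tF .
\end{equation}

\subsubsection{Counting the Slow Modes}

We extend $f\in L^2(\Omega)$ by zero and put $\|f\|_s^2=(2\pi)^{-2}\int_{\Rb^2}(1+|\omega|^2)^s|\hat f(\omega)|^2d\omega$. For $k\in C^4[0,4]$ we have
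\begin{equation}\label{cusp}
\Big|\iint k(|x-y|)f(x)f(y)\,dx\,dy+2\pi k'(0)\|f\|_{-3/2}^2\Big|\le C\|k\|_{C^4}\|f\|_{-2}^2 .
\end{equation}
To see this, cut $k$ off smoothly on $[3,4]$, which does not change the integral. The function $k(r)+k'(0)e^{-r}$ has derivative zero at $r=0$. As a radial function on $\Rb^2$, it therefore has bounded derivatives up to order three and fourth derivatives of size $O(1/r)$, which are integrable. So its Fourier transform is $O((1+|\omega|^2)^{-2})$. The transform of $e^{-r}$ is $2\pi(1+|\omega|^2)^{-3/2}$, and \eqref{cusp} follows.

Let $Y_n\subset L^2(\Omega)$ be the orthogonal complement of the polynomials of total degree less than $n$, where $n\ge2$. Its codimension is $n(n+1)/2$. For $f\in Y_n$ we may subtract from $e^{-i\omega\cdot x}$ its Taylor polynomial. Estimating the remainder in $H^2$ near $\Omega$, we obtain
\begin{equation}\label{taylor}
|\hat f(\omega)|\le\frac{(C|\omega|)^n}{n!}\|f\|_{-3/2}.
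\end{equation}
Splitting the frequency integral at a large fixed radius, we deduce that $\|f\|_{-2}\le\epsilon_n\|f\|_{-3/2}$ on $Y_n$, with $\epsilon_n\to0$. Thus, if $k'(0)>0$,
\begin{equation}\label{neg}
\iint k(|x-y|)f(x)f(y)\,dx\,dy\le-\pi k'(0)\|f\|^2_{-3/2},\qquad f\in Y_n,
\end{equation}
as soon as $n$ exceeds a number depending only on a bound for $\|k\|_{C^4}/k'(0)$.

The kernel $K(r)e^{r/v}$ of $A$ has derivative $K(0)/v>0$ at the origin. So $A$ is negative definite on some $Y_n$. Hence $A$ has a finite number $p$ of positive eigenvalues, counted with multiplicity, and a null space of finite dimension $p_0$. Since $K(0)>0$, we have $p\ge1$.

For the Gaussian kernel we can be more precise. By \eqref{taylor},
\[
\langle K_0f,f\rangle\le C\int e^{-|\omega|^2/4\lambda}|\hat f|^2\,d\omega\le\frac{C^n}{n!}\|f\|^2_{-3/2},\qquad f\in Y_n .
\]
The kernel $vK(r)(e^{r/v}-1)$ of $v(A-K_0)$ has derivative $1$ at the origin and is bounded in $C^4$ for $v\ge1$. By \eqref{neg}, $A$ is negative definite on $Y_n$ when $n\ge C$ and $n!>C^nv$, and then $p+p_0\le n(n+1)/2$. Conversely, $\|A-K_0\|\le C/v$, and by \eqref{mun} the $n(n+1)/2$ eigenvalues $\mu_i\mu_j$ of $K_0$ with $i+j<n$ exceed $C^{-n}/n!$. Hence $p\ge n(n+1)/2$ when $C^nn!<v$. In both bounds the critical $n$ is asymptotic to $\log v/\log\log v$.

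\begin{theorem}\label{count}
Under \eqref{H}, the numbers $p$ and $p_0$ are finite for every finite $v$. For the Gaussian kernel, $p+p_0$ is bounded on bounded intervals of $v\ge1$, and
\[
p\sim p+p_0\sim\frac12\Big(\frac{\log v}{\log\log v}\Big)^2\qquad\text{as }v\to\infty .
\]
\end{theorem}

We denote by $P$ the orthogonal projection onto the positive spectral subspace of $A$, and by $\ell$ the least positive eigenvalue. Then
\begin{equation}\label{forms}
\langle AF,F\rangle\le\|A\|\,\|PF\|^2,\qquad \langle AF,F\rangle\le\ell^{-1}\|AF\|^2,\qquad \ell\|PF\|\le\|AF\| .
\end{equation}

\subsubsection{Stability Estimate}

Let $F$ be defined for $t_0-\tm\le t\le T$, with a square integrable derivative $f=\partial_tF$. Suppose that on $\Omega\times[t_0,T]$
\begin{equation}\label{sector}
f=a\,(\cA F+g),\qquad 0<\alpha\le a(x,t)\le\bar\sigma,\qquad \bar\sigma\beta<1 .
\end{equation}
For $\eta\ge0$ put
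\[
Q(t)=e^{-2\eta t}\langle AF(t),F(t)\rangle,\qquad |f|_{[t_0,T]}^2=\int_{t_0}^Te^{-2\eta t}\|f(t)\|^2dt .
\]
By \eqref{ident}, $AF=f/a+Bf-g$. Together with \eqref{forms} this gives
\[
\tfrac12e^{2\eta t}Q'=\langle AF,f\rangle-\eta\langle AF,F\rangle
\ge\frac{\|f\|^2}{\bar\sigma}-\big(\|Bf\|+\|g\|\big)\|f\|-\frac\eta\ell\Big(\frac{\|f\|}\alpha+\|Bf\|+\|g\|\Big)^2 .
\]
A delay does not increase the weighted norm. So Minkowski's inequality in $t$ and Schur's test in $x$ give $|Bf|_{[t_0,T]}\le\beta|f|_{[t_0-\tm,T]}$. We integrate and use $1/\bar\sigma>\beta$. This yields constants $\eta_0\in(0,1)$ and $\kappa,C>0$, depending only on $\alpha,\bar\sigma,\beta,\ell$, such that for $0\le\eta\le\eta_0$
\begin{equation}\label{energy}
Q(t_0)+\kappa|f|^2_{[t_0,T]}\le Q(T)+C\big(|g|^2_{[t_0,T]}+|f|^2_{[t_0-\tm,t_0]}\big).
\end{equation}

\subsubsection{Fast Propagation}

Assume \eqref{beta}, and put $M=1+\|I\|_\infty+\|S\|_\infty\max_x\int_\Omega|K|\,dy$. Every solution eventually takes its values in $[-M,M]$, and bounded complete solutions always do. In this subsection and the next, we replace $S$ outside $[-M,M]$ by its tangent lines. Then $0<\alpha\le S'\le\sigma$ on $\Rb$, and $S(b)=0$ for some $b$.

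Fix $\eta\in(0,\eta_0]$ and put $\nu=1-\eta$. We call a locally bounded measurable function $U$ on $\Omega\times\Rb$ \emph{tempered} if
\[
[U]_T^2=\int_{-\infty}^Te^{2\nu(t-T)}\|U(t)\|^2dt<\infty .
\]
From the formula for $\cG$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
\|\cG h(t)\|_\infty\le C[h]_t,\qquad
\|\cG h(t)\|_{\Lip}+\|\partial_t\cG h(t)\|_\infty\le C\Big([h]_t+\sup_{[t-\tm,t]}\|h\|_\infty\Big).
\end{equation}
Put $J(t)=\int_{-\infty}^te^{s-t}I(s)\,ds$. For tempered $U$ define
\[
R_U(t)=\int_{-\infty}^te^{s-t}S(U(s))\,ds,\qquad \xi_U=PR_U,\qquad d_U=U-J-\cK R_U ,
\]
and note that $\cK R_U=\cG S(U)$. The expression $(\partial_t+1)d_U$ is the residual of $U$ in \eqref{2}. Since $e^td_U\to0$ along a sequence $t\to-\infty$, a tempered $U$ is a complete solution exactly when $d_U=0$.

For two tempered functions $U,W$, relation \eqref{sector} holds with $F=e^t(R_U-R_W)$ and $g=e^t(d_U-d_W)$, where $a$ is a difference quotient of $S$. Since $F=\int_{-\infty}^tf$, the Cauchy--Schwarz inequality shows that $Q(t_0)\to0$ as $t_0\to-\infty$. Thus \eqref{energy} and \eqref{smooth} give
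\begin{align}
[U-W]_T&\le C\big(\|\xi_U(T)-\xi_W(T)\|+[d_U-d_W]_T\big),\label{main}\\
\|U(T)-W(T)\|_\infty&\le\|d_U(T)-d_W(T)\|_\infty+C[U-W]_T ,\label{sup}
\end{align}
with $C$ independent of $T$, $U$ and $W$. In particular, a tempered complete solution $W$ is determined by the $p$ numbers $\xi_W(T)$.

\medskip\noindent\emph{Existence.} We show that $\xi_W(T)$ can take any value $\xi\in\ran P$. We may assume $T=0$. For $\zeta\in\ran P$ and $n\in\mathbb N$, solve the globally Lipschitz delay equation
\[
\partial_tR=-R+S(J+\cK R)\quad(t\ge-n),\qquad R=e^{-t}\zeta\quad(t\le-n).
\]
Apply \eqref{energy}, with $t_0=-n$, to $e^t$ times the difference of two such solutions. We get
\[
\ell e^{2\eta n}\|\zeta-\tilde\zeta\|^2\le\|A\|\,\|PR(0)-P\tilde R(0)\|^2 .
\]
So the continuous map $\zeta\mapsto PR(0)$ of $\ran P$ into itself is injective and has closed image. By invariance of domain it is onto.

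Choose $\zeta_n$ with $PR(0)=\xi$. Put $U_n=J+\cK R$ for $t\ge-n$ and $U_n=b$ before, so that $R=R_{U_n}+e^{-t}\zeta_n$. Now apply \eqref{energy} to $F=e^tR$ and $g=e^t(J-b)$. This gives
\[
\ell e^{2\eta n}\|\zeta_n\|^2+\kappa[S(U_n)]_0^2\le C(1+\|\xi\|^2).
\]
Hence $\zeta_n\to0$. For $t\ge-n$ we have $U_n=J+\cG S(U_n)+e^{-t}A\zeta_n$. By \eqref{smooth}, a subsequence of $U_n$ converges locally uniformly for $t\le0$, and the limit $W$ is tempered by Fatou's lemma. The tails $\int_{-\infty}^te^s\|S(U_n)\|\,ds\le Ce^{\eta t}$ are uniformly small. Therefore $d_W=0$ and $\xi_W(0)=\xi$. Finally we continue $W$ forward in time.

We define $\Phi(T,\xi)=W(T)$, where $W$ is the tempered complete solution with $\xi_W(T)=\xi$. By \eqref{main} and \eqref{sup}, $\Phi$ is Lipschitz in $\xi$ with values in $C(\Omega)$, uniformly in $T$. It is then also continuous in $T$, because each $W$ is. It does not depend on $\eta$, by uniqueness and because the tempered classes are nested. The coordinates $\xi_W$ are precisely the solutions of the $p$ ordinary differential equations
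\begin{equation}\label{ode}
\xi'=-\xi+PS(\Phi(t,\xi)).
\end{equation}

\noindent\emph{Tracking.} Let $V$ be any solution. After a shift of time, $|V|\le M$ for $t\ge-\tm$. Extend $V$ to earlier times by $V(-\tm)$. Then $d_V$ is bounded, and $d_V(t)=e^{-t}d_V(0)$ for $t\ge0$. Let $W^T$ be the tempered complete solution with $\xi_{W^T}(T)=\xi_V(T)$. By \eqref{main},
\[
\int_{-\infty}^Te^{2\nu t}\|V-W^T\|^2dt\le C\int_{\Rb}e^{2\nu t}\|d_V\|^2dt<\infty .
\]
So $\xi_{W^T}(0)$ is bounded. By \eqref{ode}, along a sequence $T\to\infty$ the $W^T$ converge locally uniformly to a tempered complete solution $W$. Fatou's lemma gives $[V-W]_t\le Ce^{-\nu t}$, and \eqref{sup} gives the same bound for $\|V(t)-W(t)\|_\infty$.

\medskip\noindent\emph{Nodal values.} Let $w=W-\tilde W$ be a difference of tempered complete solutions. The first inequality below follows from \eqref{smooth}--\eqref{sup}, and the second from $AF=e^tw+Bf$ and \eqref{forms}:
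\begin{equation}\label{bilip}
\max_{[T-\tm,T]}\|w\|_{\Lip}\le C\|\xi_W(T)-\xi_{\tilde W}(T)\|\le C'\max_{[T-\tm,T]}\|w\| .
\end{equation}
Let $|w|_m$ be the maximum of $|w|$ over the $m\times m$ Chebyshev nodes. Every point of $\Omega$ is within $C/m$ of a node, so $\|w\|\le2|w|_m+Cm^{-1}\|w\|_{\Lip}$. By Jackson's theorem the same is true with $\|\Pi_mw\|$ in place of $|w|_m$. For large $m$ the last term is absorbed by the left side of \eqref{bilip}. We have thus proved our main result.

\begin{theorem}\label{fast}
Assume \eqref{H}, $v<\infty$ and $\sigma\beta<1$. For every bounded continuous input there is a continuous map $\Phi:\Rb\times\ran P\to C(\Omega)$, uniformly Lipschitz in its second argument, with the following properties. Here $\dim\ran P=p$.
\begin{enumerate}
\item Each solution $\xi$ of \eqref{ode} gives a complete solution $W(t)=\Phi(t,\xi(t))$ of \eqref{2}, with $S$ modified outside $[-M,M]$. Every bounded complete solution of the original equation has this form.
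\item For every solution $V$ of the original equation and every $\nu<1$, one of these $W$ satisfies $\|V(t)-W(t)\|_\infty=O(e^{-\nu t})$ as $t\to\infty$.
\item For large $m$, the difference $w$ of any two of them satisfies
\[
\|w(t)\|_{\Lip}\le C\max_{[t-\tm,t]}|w|_m,\qquad \|w(t)\|_{\Lip}\le C\max_{[t-\tm,t]}\|\Pi_mw\| .
\]
In particular, \eqref{2} has finite rank.
\end{enumerate}
\end{theorem}

For a stationary input, $\Phi$ does not depend on $t$. The nodal values over one delay interval, which are the data kept by the algorithm of \cite{LB}, determine a solution on the manifold exactly.

\subsubsection{Error Analysis}

The same estimates apply to computed solutions. Let $U$ be continuous on $\Omega\times[-\tm,\infty)$ and Lipschitz in time, with $|U|\le M$. Suppose that its residual in \eqref{2} is at most $\epsilon$ in absolute value for $t\ge0$. Extending $U$ to the past as before, we have $\|d_U(t)\|_\infty\le\epsilon+C\min(1,e^{-t})$. We apply \eqref{main} and \eqref{sup} to $U$ and the complete solution $W$ with $\xi_W(T)=\xi_U(T)$. Since $\xi_U'=-\xi_U+PS(U)$, we obtain the following estimate.

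\begin{theorem}\label{error}
Under the assumptions of Theorem \ref{fast}, for every $\nu<1$ each such $U$ satisfies
\[
\|U(t)-\Phi(t,\xi_U(t))\|_\infty\le C(\epsilon+e^{-\nu t}),\qquad t\ge0,
\]
and $\xi_U$ solves \eqref{ode} with a residual of the same order. The constant does not depend on $t$, $\epsilon$ or $U$.
\end{theorem}

Numerical errors can therefore accumulate in time only through the $p$ coordinates $\xi$.

\subsubsection{Slow Propagation}

Now let $K>0$, $S(V)=\tanh(\sigma V)$ and $v\ge1$. Assume that $1/\sigma$ is not an eigenvalue of $K_0$, and that
\begin{equation}\label{slowcond}
\sigma\ge C_2\,v\,(p+p_0)^{3/2},
\end{equation}
where $C_2$ is a large constant depending only on $K$. Let $I\in C^\infty(\Omega)$ be stationary. If $\|I\|_\infty$ is small, the implicit function theorem gives an equilibrium $V^0$ with $\|V^0\|_\infty\le1/\sigma$. Then $a_0=S'(V^0)\ge\sigma/3$. We shall follow more than $p+p_0$ tangent solutions from $V^0$ to a saturated equilibrium, where only $p+p_0$ slow directions are available.

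\medskip\noindent\emph{Step 1: unstable directions.} The operator $K_v$ has the kernel $K(r)e^{-r}$, whose derivative at the origin is negative. By \eqref{neg}, $\langle K_vf,f\rangle\ge c\|f\|^2_{-3/2}$ on a subspace whose codimension depends only on $K$. On the span of the $N^2$ Dirichlet eigenfunctions of the square with indices at most $N$, we have $\|f\|_1\le CN\|f\|$. By interpolation, $\|f\|^2_{-3/2}\ge cN^{-3}\|f\|^2$ there. Take $N$ of the order of $(p+p_0)^{1/2}$. Then \eqref{slowcond} gives a subspace of dimension greater than $p+p_0$ on which $K_v>3(1+v)/\sigma$.

Consequently the compact self-adjoint operator
\[
H(s)=(1+s)^{-1}a_0^{1/2}K_sa_0^{1/2}
\]
has more than $p+p_0$ eigenvalues above $1$ at $s=v$. Its ordered eigenvalues are continuous in $s$ and tend to $0$ as $s\to\infty$, so each of these takes the value $1$. This gives more than $p+p_0$ independent solutions $e^{st}\phi$, $s>0$, of the equation linearised at $V^0$, where $(1+s)\phi=K_s(a_0\phi)$. As $K>0$, the largest eigenvalue gives a root $s_1$ with a strictly positive eigenfunction $\phi_1$.

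\medskip\noindent\emph{Step 2: an increasing connecting orbit.} We look for $V^*=V^0+e^{s_1t}\phi_1+Y$ satisfying
\[
V^*-V^0=\cG\big(S(V^*)-S(V^0)\big),\qquad t\le t_1 .
\]
In the norm $\sup|Y|/(e^{2s_1t}\phi_1)$, the positive operator $Y\mapsto\cG(a_0Y)$ has norm at most $(1+s_1)/(1+2s_1)<1$. The quadratic remainder is $O(1)$ at $Y=0$ and has Lipschitz constant $O(e^{s_1t_1})$ on any fixed ball. So the contraction principle applies for large negative $t_1$, and we continue $V^*$ forward in time.

By the equation, $\partial_tV^*=s_1e^{s_1t}\phi_1+O(e^{2s_1t})$, which is positive for large negative $t$. This derivative solves the linearised equation, whose kernel is positive, so it stays positive. Moreover $V^*$ is bounded and uniformly Lipschitz in $x$. It therefore increases uniformly to an equilibrium $V^+>V^0$.

Let $\theta=\min(V^+-V^0)>0$. From $V^+-V^0=K_0(S(V^+)-S(V^0))$ and $|\sigma V^0|\le1$ we obtain $\theta\ge c\min(\sigma\theta,1)$, with $c$ depending only on $K$. If $c\sigma>1$, this forces $\theta\ge c$. Hence $a_+=S'(V^+)\le4\sigma e^{2-2c\sigma}$. Since $\beta$ is bounded for $v\ge1$, a large $C_2$ ensures that, for some $t_0$,
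\begin{equation}\label{sat}
0<\alpha\le a:=S'(V^*)\le\bar\sigma<1/\beta\qquad\text{for }t\ge t_0 .
\end{equation}

\noindent\emph{Step 3: decaying tangent solutions.} The tangent solutions along $V^*$ form a space $\mathcal T$ of finite dimension greater than $p+p_0$. For $w\in\mathcal T$ put
\[
z=e^tw,\qquad f=az,\qquad F=\int_{-\infty}^tf\,ds .
\]
Then $\partial_tz=\cA f$ and $z=\cA F$, and all three functions are $O(e^t)$ as $t\to-\infty$. Fix a scalar product on $\mathcal T$. For each $T>t_0$ choose $p_0+1$ orthonormal elements with $PF(T)=0$, so that $Q(T)\le0$. By \eqref{sat} and \eqref{energy} with $\eta=0$, they satisfy $\int_{t_0}^T\|f\|^2dt\le C$, with $C$ independent of $T$. Let $T\to\infty$ along a subsequence. We obtain a subspace $\mathcal T_0$ of dimension $p_0+1$ on which $z$ and $\partial_tz$ belong to $L^2(\Omega\times\Rb)$. In particular $\|z(t)\|$ is bounded.

\medskip\noindent\emph{Step 4: finite rank forces exponential decay.} Suppose that \eqref{FR} holds. Let $w\in\mathcal T_0$ and $N(t)=\sup_{s\ge t}\|z(s)\|$. If $N$ does not decay exponentially, then for every $n$ there is $t_n\ge n$ with $N(t_n+n)>N(t_n)/2$. Choose $t_n'\ge t_n+n$ with $\|z(t_n')\|>N(t_n)/2$.

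The functions $z(t_n'+\cdot)/N(t_n)$ have norm at most $1$ on $[-n,\infty)$, and their time derivatives are locally bounded in $L^2(\Omega\times\Rb)$. So a subsequence converges weakly in $L^2(\Omega)$, locally uniformly in $t$, to a bounded $L^2(\Omega)$-valued function $u$. By \eqref{FR} and the compactness of $L$, we have $u\ne0$. Passing to the limit in $\partial_tz=\cA f$ and $z+Bf=AF$, we find
\begin{equation}\label{limit}
\partial_tu=\cA(a_+u),\qquad u+B(a_+u)\perp\ker A .
\end{equation}

We take the Fourier transform in $t$, in the sense of distributions. The first equation becomes $(i\omega-K_{i\omega-1}a_+)\hat u=0$. Here $K_{i\omega-1}=A-i\omega B_\omega$, where $B_\omega$ is the symbol of $B$ and $\|B_\omega\|\le\beta$. By \eqref{sat},
\begin{equation}\label{pos}
\langle\psi/a_+,\psi\rangle+\operatorname{Re}\langle B_\omega\psi,\psi\rangle>0\qquad(\psi\ne0).
\end{equation}
Let $\omega\ne0$ and $i\omega\phi=K_{i\omega-1}(a_+\phi)$. Pairing with $\psi=a_+\phi$ and taking imaginary parts, we see from \eqref{pos} that $\phi=0$. By the Fredholm alternative, the symbol has a smooth inverse for $\omega\ne0$. Thus $\hat u$ is supported at the origin, and the bounded function $u$ is constant in $t$. Then $\psi=a_+u\in\ker A$, and the second relation in \eqref{limit} contradicts \eqref{pos}.

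So $\|z(t)\|$ decays exponentially for every $w\in\mathcal T_0$. Hence $F(+\infty)$ exists and lies in $\ker A$. Since $\dim\mathcal T_0>p_0$, it vanishes for some $w\ne0$. For this $w$, the identity $z=\cA F$ gives $|z(x,t)|\le C\int_{t-\tm}^\infty\|f\|\,ds$, so the decay is uniform in $x$. We have found a continuous $F\ne0$ and an integer $n$ such that, with $V=V^*$,
\begin{equation}\label{exc}
\partial_tF=S'(V)\,\cA F,\qquad |F(x,t)|\le ne^{-|t|/n}.
\end{equation}

\noindent\emph{Step 5: this is impossible for a generic input.} For a bounded complete solution $V$ and a solution $F$ of \eqref{exc}, put $z=\cA F$ and
\[
M_j(x)=\int_\Rb S^{(j)}(V(x,t))\,z(x,t)\,dt,\qquad j\ge1 .
\]
Note that $M_1=\int\partial_tF\,dt=0$. Let $D$ be a closed disc with rational centre and radius in the interior of $\Omega$. Let $\mathcal N(n,j,D)$ be the set of $I\in C^\infty(\Omega)$ for which some such pair $V,F$ satisfies $M_j=0$ and $|M_{j+1}|\ge1/n$ on $D$. We claim that this set is nowhere dense.

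Fix one of the weights $1$ and $e^{-|t|/n}$. Say that a family of functions $h$ is bounded in $\cC^k$ if, for every $l$, the following derivatives are continuous and uniformly bounded by a multiple of the weight: $\partial_t^lh$ on all of $\Omega$, and $\partial_t^l\partial_x^\gamma h$, $|\gamma|\le k$, on each compact subset of the interior.

The operators $\cK$ and $\cA$ map bounded sets of $\cC^k$ to bounded sets of $\cC^{k+1}$. To check this, split the kernel by a cut-off at small $|x-y|$. In the far part, derivatives in $x$ produce only time derivatives of $h$. In the near part, integrate in the variable $y-x$ to put $k$ derivatives on $h$. Then return to the variable $y$ and differentiate once more, using that $|x-y|$ is Lipschitz.

Let $I$ range over a subset of $\mathcal N(n,j,D)$ which is bounded in $C^k(\Omega)$. Write $V=I+U$, where
\[
U=\cK R,\qquad R=\int_{-\infty}^te^{s-t}S(I+U)\,ds,\qquad F=\int_{-\infty}^tS'(I+U)z\,ds=-\int_t^\infty S'(I+U)z\,ds .
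\]
We use the weight $1$ for $R,U$ and the weight $e^{-|t|/n}$ for $F,z$. Repeated differentiation in $t$ bounds $R$ and $F$ in $\cC^0$. If they are bounded in $\cC^{i-1}$ with $i\le k$, then $U$ and $z$ are bounded in $\cC^i$, and by the formulas above so are $R$ and $F$. It follows that $U$ and $z$ are bounded in $\cC^{k+1}$. Hence the functions
\[
\Psi(x,b)=\int_\Rb S^{(j)}(b+U(x,t))\,z(x,t)\,dt
\]
are bounded in $C^{k+1}(D\times\Rb)$. On $D$ we have $\Psi(x,I(x))=0$ and $|\partial_b\Psi(x,I(x))|\ge1/n$. Implicit differentiation therefore bounds $I$ in $C^{k+1}(D)$.

Thus, for every $k$, a bound in $C^k(\Omega)$ implies a bound in $C^{k+1}(D)$ on $\mathcal N(n,j,D)$, and hence also on its closure. But every non-empty open subset of $C^\infty(\Omega)$ contains a family $I_0+\epsilon N^{-k}\sin(Nx_1)$, $N\in\mathbb N$, for some $k$ and $\epsilon>0$. This family is bounded in $C^k(\Omega)$ and unbounded in $C^{k+1}(D)$. The claim follows.

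Now take $I$ outside the countable union of the sets $\mathcal N(n,j,D)$, and consider the pair $V^*,F$ from Step 4. Starting from $M_1=0$, induction gives $M_j=0$ on $\Omega$ for all $j$. For the hyperbolic tangent, $S^{(j)}$ is $S'$ times a polynomial in $S$ of exact degree $j-1$. Hence
\[
\int_\Rb S(V^*(x,t))^j\,\partial_tF(x,t)\,dt=0\qquad\text{for all }j\ge0,\ x\in\Omega .
\]
The function $t\mapsto S(V^*(x,t))$ is bounded and strictly increasing. By the Weierstrass theorem $\partial_tF=0$, and so $F=0$. This contradiction proves our last result.

\begin{theorem}\label{slow}
Assume \eqref{H}, $K>0$ and $S(V)=\tanh(\sigma V)$. There is $C_2=C_2(K)$ with the following property. Suppose that $v\ge1$, that \eqref{slowcond} holds, and that $1/\sigma$ is not an eigenvalue of $K_0$. Then, for some $\epsilon>0$, equation \eqref{2} fails to have finite rank for all stationary inputs in a residual subset of $\{I\in C^\infty(\Omega):\|I\|_\infty<\epsilon\}$. In particular, for these inputs it has no inertial manifold in the sense of Section 1.
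\end{theorem}

\section{Examples}

\textbf{Example 1.} Take the data \eqref{model} with $\lambda=\sigma=1$, as in the first test of \cite{LB}. Then
\[
\beta\le\frac{2\pi}v\int_0^\infty r^2e^{-r^2+r/v}\,dr,
\]
and the integral is less than $0.6$ for $v\ge4$. So Theorems \ref{fast} and \ref{error} apply for every finite $v\ge4$ and every input.

\medskip\noindent\textbf{Example 2.} Keep the data \eqref{model}, fix $\lambda$, and let $\sigma$ be large. The same computation gives $\beta\le(\frac12\pi^{3/2}+o(1))\lambda^{-3/2}/v$ as $v\to\infty$, and $\frac12\pi^{3/2}<3$. By Theorem \ref{count}, $(p+p_0)^{3/2}=o(\log^3\sigma)$ uniformly for $1\le v\le\sigma$. Hence \eqref{slowcond} holds for $1\le v\le\sigma/\log^3\sigma$. Table 1 collects the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
speed & inputs & conclusion\\
\hline
$1\le v\le\sigma/\log^3\sigma$ & generic, small, smooth, stationary & no finite rank\\
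$3\lambda^{-3/2}\sigma\le v<\infty$ & all bounded and continuous & inertial manifold\\
$v=\infty$ & some time-dependent input & no finite rank\\
\hline
\end{tabular}
\caption{The model case for large $\sigma$. In the first row, $1/\sigma$ is not an eigenvalue of $K_0$.}
\end{table}

In the second row the dimension $p$ is asymptotically optimal when $v/\sigma$ stays bounded. Indeed, take $I=0$ and $V^0=0$. By \eqref{mun}, the operator $H(0)=\sigma K_0$ has at least $(\frac12-o(1))(\log\sigma/\log\log\sigma)^2$ eigenvalues above $1$. As in Step 1, each gives an unstable direction. The attractor therefore contains a manifold of dimension $(1-o(1))p$.

\medskip\noindent\textbf{Example 3.} The kernels $e^{-\lambda_1r^2}-\kappa e^{-\lambda_2r^2}$, with $\kappa<1$, and $e^{-br}(b\sin r+\cos r)$ are commonly used to model lateral inhibition. Both satisfy \eqref{H}. So Theorems \ref{fast} and \ref{error} apply to them, for any gain, at all sufficiently large finite speeds. The exponential kernel has $K'(0)<0$ and is not covered.

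\section{Conclusions}

For smooth, locally excitatory kernels, a fast but finite propagation speed reduces the long-time dynamics of the two-dimensional neural field exactly to finitely many ordinary differential equations. No added diffusion and no truncation of the kernel are needed. The number of equations is the number of positive eigenvalues of the kernel $K(r)e^{r/v}$, and the solutions on the manifold are determined by their values at the Chebyshev nodes. In the model case at large gain, this property can be lost both when propagation is slow and when it is instantaneous. These negative results concern exact Lipschitz reduction and do not affect the convergence of low-rank schemes as $m\to\infty$.

Two questions are not settled here. The speeds between $\sigma/\log^3\sigma$ and a constant times $\sigma$ are only partly covered by \eqref{slowcond}. Also, the input in Theorem \ref{nodelay} depends on time and is not uniformly smooth in space, so that theorem says nothing about equation \eqref{1} with a stationary input.

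\end{document}
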